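\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mse}{MSE}

\title{On the limits of the Metropolis--Hastings importance sampling estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proposals of a Metropolis--Hastings chain can be reweighted into an importance sampling estimator whose asymptotic variance $\sigma_A^2(f)$ is free of correlation terms. We determine how much can be gained in this way.
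For every target and every non-constant square integrable $f$, we compute the supremum of the factor by which this estimator reduces the asymptotic variance of the path average, taken over all proposals whose density is positive wherever the target density is. It equals $2\Gamma(f)^2$ for an explicit Cheeger-type constant $\Gamma(f)$, which is finite exactly when $f$ is essentially bounded.
For stationary chains and bounded $f$, Rudolf and Sprungk conjectured that the mean squared error after $n$ steps is at most $\sigma_A^2(f)/n$. For every non-constant $f$ and every $n\ge5$ we construct a proposal for which this fails, and we show that the smallest factor which repairs the bound has order $\Gamma(f)^2$.
Finally, suppose it is only known that $f$ deviates from its mean by at most one and that $\sigma_A^2(f)\le v$, where $1/n\le v\le n$. Then the minimax mean squared error of algorithms using one exact sample and $n$ further evaluations has order $(v/n)^{1/3}$. The path average attains this order, while the worst-case error of the importance sampling estimator does not decay at all.
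\end{abstract}

\section{Introduction}

\emph{Motivation.}
Let $\mu$ be a probability measure on a measurable space $(G,\mathcal G)$ with density $\rho/Z$ w.r.t.\ a $\sigma$-finite measure $\mu_0$, where $\rho$ can be evaluated and $Z$ is unknown. We wish to approximate $\E_\mu(f)=\int_G f\,\d\mu$. The Metropolis--Hastings (MH) algorithm produces states $X_k$ and proposals $Y_k\sim P(X_k,\cdot)$, and either sequence leads to an estimator:
\[
 S_n(f)=\frac1n\sum_{k=1}^n f(X_k),
 \qquad
 A_n(f)=\frac{\sum_{k=1}^n w(X_k,Y_k)f(Y_k)}{\sum_{k=1}^n w(X_k,Y_k)},
\]
where $w(x,\cdot)=\d\mu/\d P(x,\cdot)$. The first is the \emph{path average} and the second is the \emph{MH importance sampling estimator}. Write $f_c:=f-\E_\mu(f)$, and let $\norm{\cdot}_r$ be the norm of $L^r(\mu)$. Rudolf and Sprungk \cite{RS20} proved a central limit theorem (CLT) for $A_n(f)$ with asymptotic variance
\[
 \sigma_A^2(f)=\int_G\int_G f_c(y)^2\,w(x,y)\,\mu(\d y)\mu(\d x).
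\]
Unlike the asymptotic variance $\sigma_S^2(f)$ of the path average, this expression contains no autocorrelations. For bounded $f$ and $X_1\sim\mu$ they also proved
\begin{equation}\label{eq:RSbound}
 \E|A_n(f)-\E_\mu(f)|^2\le\frac{4\norm f_\infty^2\,\chi}{n},
 \qquad
 \chi:=\int_G\int_G w(x,y)\,\mu(\d y)\mu(\d x).
\end{equation}

Their work leaves two questions. First, $A_n$ outperforms $S_n$ in their low-dimensional experiments, but they give no theoretical comparison. Since autocorrelations can be arbitrarily large, one might hope for an arbitrarily large gain. Second, they conjecture in \cite[Section~3.3]{RS20} that \eqref{eq:RSbound} can be improved to
\begin{equation}\label{eq:conj}
 \E|A_n(f)-\E_\mu(f)|^2\le\frac{\sigma_A^2(f)}{n}.
\end{equation}

\emph{Main Result.}
Both questions are governed by the shape of the integrand. For $f\in L^2(\mu)$ which is not a.e.\ constant, set
\[
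 \kappa(f):=\frac{\norm{f_c}_\infty}{\norm{f_c}_1},
 \qquad
 \Gamma(f):=\sup_{U}\frac{\left|\int_U f_c\,\d\mu\right|}{\int_U\int_{U^c}\min\{|f_c(x)|,|f_c(y)|\}\,\mu(\d y)\mu(\d x)},
\]
where $U$ runs over the measurable sets with positive denominator. We have $\kappa(f)\le\Gamma(f)\le2\kappa(f)$, see Lemma~\ref{lem:Gamma}. Throughout, proposals satisfy the positivity condition of \cite{RS20} (Assumption~\ref{ass}), and mean squared errors refer to $X_1\sim\mu$. We prove the following.
\begin{itemize}
\item Theorem~\ref{thm:gain}: The exact limit of the variance reduction. For every $\mu$ and every such $f$,
\[
 \sup_{P:\ \sigma_A^2(f)<\infty}\ \frac{\sigma_S^2(f)}{\sigma_A^2(f)}=2\,\Gamma(f)^2 .
\]
For the indicator of an event of probability $a\le1/2$ this equals $2/a^2$. For an event of probability $1/2$, therefore, no proposal gives a gain larger than $8$, however slowly the chain mixes.

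\item Theorem~\ref{thm:conj}: The answer to the conjecture. For every $\mu$, every such $f$ and every $n\ge5$, inequality \eqref{eq:conj} fails for some proposal. For bounded $f$ it becomes true for all proposals and all $n$ once its right-hand side is multiplied by $4\kappa(f)^2$. No factor below $\kappa(f)^2/4$ suffices, for any $n$.

\item Theorem~\ref{thm:minimax}: A lower bound for all algorithms. Let $r\in[2,\infty]$ and $1/n\le v\le n$, and consider all problems with $\norm{f_c}_r\le1$ and $\sigma_A^2(f)\le v$. For algorithms which receive $X_1\sim\mu$ and evaluate $\rho$ and $f$ there and at $n$ further points, the minimax mean squared error has order
\[
 (v/n)^{\frac{r-2}{3r-2}},
\]
where the exponent is $1/3$ for $r=\infty$. This order is attained by $S_n$, whereas the worst-case error of $A_n$ does not decrease with $n$.
\end{itemize}
We also show that \eqref{eq:RSbound}, which needs no mixing assumption, holds for the path average with the sharp constant $8$ in place of $4$ (Corollary~\ref{cor:eight}).

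The reason behind these comparisons is simple. The MH chain moves between $x$ and $y$ at rate $1/\max\{w(x,y),w(y,x)\}$, so every bottleneck of the chain forces large weights in at least one direction.

\emph{Related literature.}
A version of $A_n$ for normalized densities goes back to Casella and Robert \cite{CR96}. The estimator also appears in the work of Schuster and Klebanov \cite{SK21}, whose main object is a costlier estimator with mixture weights.

The closest result to Theorem~\ref{thm:gain} is due to Deligiannidis and Lee \cite[Section~3]{DL18}. For \emph{independent} proposals and $f\in L^2(\mu)$ they show that $\sigma_A^2(f)\le\sigma_S^2(f)$ and that the two variances are finite simultaneously, and they bound $\sigma_S^2(f)$ in terms of acceptance probabilities. Corollary~\ref{cor:finite} shows that for state-dependent proposals the implication $\sigma_A^2(f)<\infty\Rightarrow\sigma_S^2(f)<\infty$ survives precisely for bounded $f$. Other comparisons of importance sampling with Metropolis averages \cite{Liu96,BD06,FV20} concern independent proposals or weights attached to the states of a different chain. We know of no earlier bound on $\sigma_S^2(f)/\sigma_A^2(f)$ for general proposals.

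For self-normalized importance sampling with independent samples, mean squared error bounds of order $1/n$ are given in \cite{MN07,APSS17,DJKW24}. Like \eqref{eq:RSbound}, they require at least a second moment of the weights. Bounds on the absolute error without such a moment are given in \cite{CD18}. The upper bound in Theorem~\ref{thm:conj} only needs bounded $f$ with $\sigma_A^2(f)<\infty$. To our knowledge it is new for independent samples as well.

Our tools are classical. We use the variational formula for the asymptotic variance \cite{KV86,CPS90} and the level-set argument behind Cheeger's inequality \cite{LS88}. The expression of the Dirichlet form through the weights is well known for independent proposals, see \cite[Lemma~26]{ALPW22}. The minimax lower bound uses Bakhvalov's averaging technique, which Math\'e and Novak \cite{MN07} applied to integration against unnormalized densities.

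\emph{Outline.}
Section~\ref{sec:prelim} collects what we need about the two estimators, and Section~\ref{sec:main} contains the main theorems with their proofs. Section~\ref{sec:examples} shows that the extreme behavior already occurs for random walk proposals. We conclude in Section~\ref{sec:concl}.

\section{Preliminaries on the two estimators}\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$ and $\mu^2:=\mu\otimes\mu$. The positive and negative parts of the \emph{centered} function $f_c$ are denoted by $f_+$ and $f_-$. The words bounded and non-constant are understood up to $\mu$-null sets.

\subsection{The MH algorithm and its importance weights}

\begin{assumption}\label{ass}
The proposal kernel $P$ has a jointly measurable density $p(x,y)$ w.r.t.\ $\mu_0$, and $p(x,y)>0$ whenever $\rho(y)>0$.
\end{assumption}

We call such a proposal \emph{admissible}. Put $w(x,y):=\rho(y)/(Zp(x,y))$ if $\rho(y)>0$, and $w(x,y):=0$ otherwise. Then $w>0$ holds $\mu^2$-a.e., and
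\begin{equation}\label{eq:weight}
 w(x,y)\,P(x,\d y)=\mu(\d y),\qquad x\in G.
\end{equation}
The chain starts with $X_1\sim\mu$. In step $k$ one draws $Y_k\sim P(X_k,\cdot)$ and sets $X_{k+1}=Y_k$ with probability $\min\{1,w(X_k,Y_k)/w(Y_k,X_k)\}$, and $X_{k+1}=X_k$ otherwise. This is the usual MH rule. Its transition kernel $K$ is $\mu$-reversible. Define
\[
 D_n(g):=\frac1n\sum_{k=1}^n w(X_k,Y_k)g(Y_k),
 \qquad
 W(y):=\int_G w(x,y)\,\mu(\d x).
\]
Then $\sigma_A^2(f)=\E_\mu(f_c^2W)$, $\chi=\E_\mu(W)$ and $A_n(f)=D_n(f)/D_n(1)$. If $D_n(1)=0$ we set $A_n(f):=f(X_1)$. For an estimator $E_n$ we write
\[
 \mse(E_n,f):=\E|E_n(f)-\E_\mu(f)|^2 .
\]

By \eqref{eq:weight}, proposals of positive weight avoid any given $\mu$-null set almost surely. Hence $|A_n(f)-\E_\mu(f)|\le\norm{f_c}_\infty$ almost surely. Also by \eqref{eq:weight}, for $g\in L^1(\mu)$ the variables $w(X_k,Y_k)g(Y_k)-\E_\mu(g)$ are stationary martingale differences. If $\E_\mu(g^2W)<\infty$, this gives the identity
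\begin{equation}\label{eq:Dn}
 n\,\E|D_n(g)-\E_\mu(g)|^2=\E_\mu(g^2W)-\E_\mu(g)^2
\end{equation}
of \cite[Section~3.3]{RS20}.

\subsection{Asymptotic variance and mean squared error of the path average}

Let $\Dir(g):=\langle g,(I-K)g\rangle$ be the Dirichlet form of $K$. By \eqref{eq:weight}, an accepted move from $x$ has density $1/\max\{w(x,y),w(y,x)\}$ w.r.t.\ $\mu(\d y)$. Therefore
\begin{equation}\label{eq:Dir}
 \Dir(g)=\frac12\int_{G\times G}\frac{(g(x)-g(y))^2}{\max\{w(x,y),w(y,x)\}}\,\mu^2(\d x\,\d y).
\end{equation}
For indicators we also use $\Dir(\mathbf 1_U)=\int_U K(x,U^c)\,\mu(\d x)\le\int_U P(x,U^c)\,\mu(\d x)$.

For $f\in L^2(\mu)$ let $R(f)\in[0,\infty]$ be the infimum of all finite $C\ge0$ such that
\[
 \langle f_c,g\rangle^2\le C\,\Dir(g)\qquad\text{for all } g\in L^2(\mu).
\]
Recall that $\sigma_S^2(f)=\lim_{n\to\infty}n\mse(S_n,f)$. The next lemma is standard, see \cite{KV86,CPS90}.

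\begin{lemma}\label{lem:R}
For $f\in L^2(\mu)$ and $n\in\mathbb N$ we have
\[
 \sigma_S^2(f)=2R(f)-\Var_\mu(f),
 \qquad
 \mse(S_n,f)\le\min\Big\{\frac{2R(f)}n,\ \Var_\mu(f)\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\eta$ be the spectral measure of $f_c$ for the self-adjoint contraction $K$. By the spectral theorem, $R(f)=\int(1-\lambda)^{-1}\eta(\d\lambda)$ and $n\mse(S_n,f)=\int\phi_n\,\d\eta$, where
\[
 \phi_n(\lambda)=1+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\lambda^k\ \xrightarrow[n\to\infty]{}\ \frac2{1-\lambda}-1 .
\]
On $[0,1]$ the convergence is increasing. On $[-1,0)$ the sum alternates with decreasing moduli, so $|\phi_n(\lambda)|\le1\le2/(1-\lambda)$. This proves the identity and the first bound. The second bound follows from stationarity and the triangle inequality.
\end{proof}

\section{Limits of the MH importance sampling estimator}\label{sec:main}

\subsection{A Cheeger-type constant and its properties}

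For non-constant $f\in L^2(\mu)$ and $U\in\mathcal G$ set
\[
 C_f(U):=\int_{U\times U^c}\min\{|f_c(x)|,|f_c(y)|\}\,\mu^2(\d x\,\d y).
\]
If $C_f(U)=0$, then $f_c$ vanishes a.e.\ on $U$ or a.e.\ on $U^c$, and so $\int_Uf_c\,\d\mu=0$. Thus, whenever $\Gamma(f)$ is finite,
\begin{equation}\label{eq:cut}
 \Big|\int_U f_c\,\d\mu\Big|\le\Gamma(f)\,C_f(U)\qquad\text{for all } U\in\mathcal G .
\end{equation}

\begin{lemma}\label{lem:Gamma}
For non-constant $f\in L^2(\mu)$ we have $\kappa(f)\le\Gamma(f)\le2\kappa(f)$. If $\mu(B)=a\in(0,1/2]$, then $\Gamma(\mathbf 1_B)=\Gamma(\mathbf 1_{B^c})=1/a$.
\end{lemma}
\begin{proof}
Let $0<h<\norm{f_c}_\infty$. After replacing $f$ by $-f$ if necessary, $U=\{f_c\ge h\}$ has positive measure. Then $\int_Uf_c\,\d\mu\ge h\mu(U)$ and $0<C_f(U)\le\mu(U)\norm{f_c}_1$. Letting $h\uparrow\norm{f_c}_\infty$ gives $\Gamma(f)\ge\kappa(f)$.

For the upper bound let $f$ be bounded, and put $u=\int_U|f_c|\,\d\mu$ and $u'=\int_{U^c}|f_c|\,\d\mu$. The integrand of $C_f(U)$ is a.e.\ at least $|f_c(x)f_c(y)|/\norm{f_c}_\infty$, and $\max\{u,u'\}\ge\norm{f_c}_1/2$. Hence
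\[
 C_f(U)\ge\frac{uu'}{\norm{f_c}_\infty}\ge\frac{\min\{u,u'\}}{2\kappa(f)}\ge\frac1{2\kappa(f)}\Big|\int_Uf_c\,\d\mu\Big| .
\]
Finally, $2\kappa(\mathbf 1_B)=1/a$, and $U=B$ attains this value because $C_{\mathbf 1_B}(B)=a^2(1-a)$. Passing to $B^c$ only changes the sign of $f_c$.
\end{proof}

The following lemma turns a bound on all cuts, such as \eqref{eq:cut}, into a bound on the autocorrelations in terms of the weights.

\begin{lemma}\label{lem:cut}
Let $f\in L^2(\mu)$, and let $c\colon G\times G\to[0,\infty)$ be measurable and symmetric with
\[
 \Big|\int_Uf_c\,\d\mu\Big|\le\int_{U\times U^c}c\,\d\mu^2\qquad\text{for all } U\in\mathcal G.
\]
Then $R(f)\le\int_{G\times G}c^2\,w\,\d\mu^2$ for every admissible proposal.
\end{lemma}
\begin{proof}
We may assume that the last integral is finite. Let $g\in L^2(\mu)$ and $U_t=\{g>t\}$, so that $g(x)=\int_{\mathbb R}(\mathbf 1_{U_t}(x)-\mathbf 1_{\{t<0\}})\,\d t$. Since $f_cg$ is integrable and $f_c$ is centered, Fubini's theorem gives
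\begin{align*}
 |\langle f_c,g\rangle|
 =\Big|\int_{\mathbb R}\int_{U_t}f_c\,\d\mu\,\d t\Big|
 &\le\int_{\mathbb R}\int_{U_t\times U_t^c}c\,\d\mu^2\,\d t\\
 &=\frac12\int_{G\times G}c(x,y)\,|g(x)-g(y)|\,\mu^2(\d x\,\d y).
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{eq:Dir},
\[
 \langle f_c,g\rangle^2\le\Dir(g)\cdot\frac12\int_{G\times G}c(x,y)^2\max\{w(x,y),w(y,x)\}\,\mu^2(\d x\,\d y).
\]
Now bound the maximum by the sum and use the symmetry of $c$.
\end{proof}

\subsection{The maximal variance reduction}

\begin{theorem}\label{thm:gain}
For every target $\mu$ and every non-constant $f\in L^2(\mu)$ we have
\[
 \sup_P\frac{\sigma_S^2(f)}{\sigma_A^2(f)}=2\,\Gamma(f)^2,
\]
where $P$ runs over the admissible proposals with $\sigma_A^2(f)<\infty$. If $f$ is bounded, then for every admissible proposal and every $n\in\mathbb N$ also
\begin{equation}\label{eq:Sn}
 \mse(S_n,f)\le2\Gamma(f)^2\,\frac{\sigma_A^2(f)}n\le8\kappa(f)^2\,\frac{\sigma_A^2(f)}n .
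\end{equation}
\end{theorem}
\begin{proof}
\textbf{Upper bound.} By Lemma~\ref{lem:Gamma} it suffices to consider bounded $f$. By \eqref{eq:cut}, Lemma~\ref{lem:cut} applies to $c(x,y)=\Gamma(f)\min\{|f_c(x)|,|f_c(y)|\}$. Since $c(x,y)\le\Gamma(f)|f_c(y)|$, it yields $R(f)\le\Gamma(f)^2\sigma_A^2(f)$. Lemmas~\ref{lem:R} and~\ref{lem:Gamma} now give the upper bound on the supremum and \eqref{eq:Sn}.

\textbf{Lower bound.} Fix $U$ with $C_f(U)>0$, so that $0<\mu(U)<1$. We create a bottleneck between $U$ and $U^c$ by making one direction of each crossing pair unlikely, namely the direction which costs less in $\sigma_A^2(f)$. Let
\begin{align*}
 \Lambda:={}&\{(x,y)\in U\times U^c:|f_c(y)|\le|f_c(x)|\}\\
 &\cup\{(x,y)\in U^c\times U:|f_c(y)|<|f_c(x)|\}.
\end{align*}
For $x\in U$ and $y\in U^c$ exactly one of $(x,y)$ and $(y,x)$ belongs to $\Lambda$, and
\[
 \int_\Lambda|f_c(y)|\,\mu^2(\d x\,\d y)=C_f(U).
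\]
For $\varepsilon>0$ with $\varepsilon(\norm{f_c}_1+\varepsilon)\le1/2$ define $P(x,\d y):=q(x,y)\,\mu(\d y)$ by
\[
 q(x,y):=
 \begin{cases}
 \varepsilon\,(|f_c(y)|+\varepsilon), & (x,y)\in\Lambda,\\
 \tau(x), & (x,y)\notin\Lambda,
 \end{cases}
\]
where $\tau(x)$ is determined by $P(x,G)=1$. This is possible because $\{y:(x,y)\notin\Lambda\}$ contains $U$ or $U^c$. The condition on $\varepsilon$ gives $\tau(x)\ge1/2$. Thus $P$ is admissible and $w=1/q$ holds $\mu^2$-a.e. Splitting the integral defining $\sigma_A^2(f)$ along $\Lambda$, we obtain
\[
 \sigma_A^2(f)\le\frac{C_f(U)}\varepsilon+2\Var_\mu(f).
\]
By \eqref{eq:Dir},
\[
 \Dir(\mathbf 1_U)=\int_{U\times U^c}\min\{q(x,y),q(y,x)\}\,\mu^2(\d x\,\d y)
 \le\int_\Lambda q\,\d\mu^2\le\varepsilon\,(C_f(U)+\varepsilon).
\]
Taking $g=\mathbf 1_U$ in the definition of $R(f)$, Lemma~\ref{lem:R} shows that
\[
 \sigma_S^2(f)\ge\frac{2\left(\int_Uf_c\,\d\mu\right)^2}{\varepsilon\,(C_f(U)+\varepsilon)}-\Var_\mu(f).
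\]
Hence the limit inferior of $\sigma_S^2(f)/\sigma_A^2(f)$ as $\varepsilon\to0$ is at least $2\left(\int_Uf_c\,\d\mu\right)^2/C_f(U)^2$. It remains to take the supremum over $U$.
\end{proof}

For unbounded $f$ the supremum is infinite, and it is even attained.

\begin{corollary}\label{cor:finite}
Let $f\in L^2(\mu)$ be non-constant. If $f$ is bounded, then $\sigma_A^2(f)<\infty$ implies $\sigma_S^2(f)<\infty$ for every admissible proposal. If $f$ is unbounded, then some admissible proposal satisfies $\sigma_A^2(f)\le2\Var_\mu(f)$ and $\sigma_S^2(f)=\infty$.
\end{corollary}
\begin{proof}
The first statement is contained in Theorem~\ref{thm:gain}. For the second we may assume that $f_c$ is unbounded above. Choose disjoint sets $U_i\subseteq\{f_c\ge4^i\norm{f_c}_1\}$, $i\ge1$, with $a_i:=\mu(U_i)>0$. Markov's inequality gives $t_i:=2^ia_i\le1$. Let
\[
 P(x,\cdot)=t_i\,\mu+(1-t_i)\,\mu(\cdot\mid U_i)\qquad\text{for } x\in U_i,
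\]
and $P(x,\cdot)=\mu$ for all other $x$. Then $W\le1+\sum_i a_i/t_i=2$, which gives the bound on $\sigma_A^2(f)$. On the other hand, $\Dir(\mathbf 1_{U_i})\le a_it_i=2^ia_i^2$ and $\langle f_c,\mathbf 1_{U_i}\rangle\ge4^ia_i\norm{f_c}_1$. So $R(f)\ge8^i\norm{f_c}_1^2$ for all $i$.
\end{proof}

Lemma~\ref{lem:cut} also transfers \eqref{eq:RSbound} to the path average. As a consequence, for non-atomic targets the gain in the worst case over bounded integrands is limited by an absolute constant.

\begin{corollary}\label{cor:eight}
For every admissible proposal, every bounded $f$ and every $n\in\mathbb N$,
\[
 \mse(S_n,f)\le\frac{8\norm f_\infty^2\,\chi}n .
\]
If $\mu$ is non-atomic, then
\[
 \sup_{\norm f_\infty\le1}\sigma_S^2(f)\le8\sup_{\norm f_\infty\le1}\sigma_A^2(f).
\]
In neither statement can $8$ be replaced by a smaller absolute constant.
\end{corollary}
\begin{proof}
We have $\int_Uf_c\,\d\mu=\int_{U\times U^c}(f(x)-f(y))\,\mu^2(\d x\,\d y)$. So Lemma~\ref{lem:cut} applies to $c\equiv2\norm f_\infty$ and gives $R(f)\le4\norm f_\infty^2\chi$. With Lemma~\ref{lem:R} this proves the first bound. If $\mu$ is non-atomic, there is a centered function $g$ with values $\pm1$. Then $\sigma_A^2(g)=\chi$, and the second bound follows. Sharpness is shown in Section~\ref{sec:symmetric}.
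\end{proof}

\subsection{The conjectured mean squared error bound}

For a target $\mu$ and a non-constant $f\in L^2(\mu)$ define
\[
 M_n(f):=\sup_P\frac{n\,\mse(A_n,f)}{\sigma_A^2(f)},
\]
with $P$ as in Theorem~\ref{thm:gain}. The conjecture \eqref{eq:conj} states that $M_n(f)\le1$ for bounded $f$.

\begin{theorem}\label{thm:conj}
For every target $\mu$, every non-constant $f\in L^2(\mu)$ and every $n\in\mathbb N$,
\[
 \max\Big\{\frac{\kappa(f)^2}4,\ \frac{4n}{\mathrm e\,(n+2)}\Big\}\le M_n(f)\le4\,\kappa(f)^2 .
\]
In particular, $M_n(f)>1$ for all $n\ge5$. The lower bound holds even if the supremum is restricted to independent proposals.
\end{theorem}
\begin{proof}
Put $m:=\E_\mu(f_+)=\E_\mu(f_-)=\norm{f_c}_1/2$.

\textbf{Upper bound.} Let $f$ be bounded and $\sigma_A^2(f)<\infty$. The denominator $D_n(1)$ may have infinite variance, so we bound it from below by means of $\xi_\pm:=D_n(f_\pm)$. Almost surely $\xi_++\xi_-\le\norm{f_c}_\infty D_n(1)$. If $\xi_++\xi_->0$, then
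\[
 |A_n(f)-\E_\mu(f)|=\frac{|\xi_+-\xi_-|}{D_n(1)}\le\norm{f_c}_\infty\frac{|\xi_+-\xi_-|}{\xi_++\xi_-}.
\]
Moreover,
\[
 m\,|\xi_+-\xi_-|=|\xi_+(m-\xi_-)-\xi_-(m-\xi_+)|\le(\xi_++\xi_-)\max\{|\xi_+-m|,|\xi_--m|\}.
\]
Since $\norm{f_c}_\infty/m=2\kappa(f)$, these two estimates give
\begin{equation}\label{eq:pointwise}
 |A_n(f)-\E_\mu(f)|^2\le4\kappa(f)^2\left[(\xi_+-m)^2+(\xi_--m)^2\right].
\end{equation}
This also holds if $\xi_+=\xi_-=0$, because the right-hand side then equals $2\norm{f_c}_\infty^2$. By \eqref{eq:Dn} and $f_+^2+f_-^2=f_c^2$, the bracket has expectation $(\sigma_A^2(f)-2m^2)/n$.

\textbf{First lower bound.} Let $0<h<\norm{f_c}_\infty$. We may assume that $U=\{f_c\ge h\}$ has positive measure. For $t=1/(n+1)$ and $\varepsilon>0$ take the independent proposal
\[
 (1-t)\,\mu(\d y\mid U)+t\,\frac{|f_c(y)|+\varepsilon}{\norm{f_c}_1+\varepsilon}\,\mu(\d y).
\]
Its second component ensures admissibility and $\sigma_A^2(f)\le\norm{f_c}_1(\norm{f_c}_1+\varepsilon)/t$. With probability at least $(1-t)^n$ all of $Y_1,\dots,Y_n$ lie in $U$, and then $A_n(f)-\E_\mu(f)\ge h$. Letting $\varepsilon\to0$ and $h\uparrow\norm{f_c}_\infty$ yields
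\[
 M_n(f)\ge nt(1-t)^n\kappa(f)^2=\Big(\frac n{n+1}\Big)^{n+1}\kappa(f)^2\ge\frac{\kappa(f)^2}4 .
\]

\textbf{Second lower bound.} We may assume that $V=\{f_c>0\}$ satisfies $\mu(V)\le1/2$. Suppose first that $\mu(f_c=0)=0$. For $t=1/(n+2)$ take the independent proposal
\[
 Q(\d y)=\frac{(1-t)f_+(y)+t\,f_-(y)}m\,\mu(\d y).
\]
It is admissible after changing its density on a null set, and $\sigma_A^2(f)=m^2/(t(1-t))$. With probability $(1-t)^n$ all of $Y_1,\dots,Y_n$ lie in $V$. On this event
\[
 A_n(f)-\E_\mu(f)=\Big(\frac1n\sum_{k=1}^n\frac1{f_+(Y_k)}\Big)^{-1},
\]
and conditionally on it each $1/f_+(Y_k)$ has mean $\mu(V)/m\le1/(2m)$. Jensen's inequality for $z\mapsto z^{-2}$ gives $\mse(A_n,f)\ge4m^2(1-t)^n$. Thus
\[
 M_n(f)\ge4nt(1-t)^{n+1}\ge\frac{4n}{\mathrm e\,(n+2)} .
\]
If $\mu(f_c=0)>0$, use the proposal $(1-\varepsilon)Q+\varepsilon\mu(\cdot\mid f_c=0)$ instead. The same computation applies with an additional factor $(1-\varepsilon)^{n+1}$ in the ratio, and we let $\varepsilon\to0$. Finally, the bound increases with $n$, and for $n=5$ it equals $20/(7\mathrm e)>1$.
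\end{proof}

\begin{remark}
The conjecture is correct in the limit: for a fixed admissible proposal and bounded non-constant $f$ with $\sigma_A^2(f)<\infty$, we have $n\mse(A_n,f)\to\sigma_A^2(f)$, even if $\chi=\infty$. Indeed, the stationary chain $(X_k,Y_k)_{k\in\mathbb N}$ is Harris recurrent \cite[Section~3.1]{RS20} and hence ergodic. By the CLT for stationary ergodic martingale differences, $\sqrt n(\xi_\pm-m)$ converges in distribution to a centered normal variable whose variance is the constant in \eqref{eq:Dn} for $g=f_\pm$. As the second moments converge too, the variables $n(\xi_\pm-m)^2$ are uniformly integrable. By \eqref{eq:pointwise}, so are the variables $n|A_n(f)-\E_\mu(f)|^2$. The claim now follows from the convergence $\sqrt n(A_n(f)-\E_\mu(f))\to\mathcal N(0,\sigma_A^2(f))$ proved in \cite[Section~3.2]{RS20}.
\end{remark}

\subsection{Optimal error bounds in terms of the asymptotic variance}

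We now ask whether another algorithm could satisfy a bound like \eqref{eq:conj} without the factor $\kappa(f)^2$.

\begin{definition}
For $r\in[2,\infty]$ and $v>0$ let $\mathcal F_r(v)$ be the class of all problems $(G,\mu_0,P,\rho,f)$ with admissible $P$, $\norm{f_c}_r\le1$ and $\sigma_A^2(f)\le v$.
An \emph{algorithm of cost $n$} knows $G$, $\mu_0$, $P$, $r$ and $v$, and receives a point $X_1\sim\mu$. It evaluates the pair $(\rho,f)$ at $X_1$ and at no more than $n$ further points, which may be chosen adaptively and at random, and returns a real number.
\end{definition}

This covers $S_n$, $A_n$, waste recycling and the estimator of \cite{SK21}, that is, all estimators compared in \cite[Section~4]{RS20}. The lower bound rests on the following family of problems.

\begin{example}[A hidden mode]\label{ex:hidden}
Let $G=\{0,\dots,N\}$ carry the counting measure. Fix $j\in G$, $a\in(0,1/2]$ and $s\in(0,1)$. Put $\rho(j)=N(1-a)/a$ and $\rho(x)=1$ for $x\ne j$. Then $j$ has mass $1-a$ and every other state has mass $a/N$. Consider the symmetric proposal with $p(x,x)=s$ and $p(x,y)=(1-s)/N$ for $y\ne x$. Directly from the definition of $W$,
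\begin{equation}\label{eq:W}
 W(j)=\frac{(1-a)^2}s+\frac{a(1-a)N}{1-s},
 \qquad
 W(y)\le\frac{a^2}s+\frac a{1-s}\quad\text{for } y\ne j .
\end{equation}
The centered version of $\mathbf 1_{\{j\}}$ equals $a$ at $j$ and $a-1$ elsewhere. For $s=1/2$ this gives
\begin{equation}\label{eq:hidden}
 \sigma_A^2(\mathbf 1_{\{j\}})\le a^2(2+2aN)+a\cdot3a=5a^2+2Na^3 .
\end{equation}
\end{example}

\begin{theorem}\label{thm:minimax}
Let $r\in[2,\infty]$, $n\in\mathbb N$ and $1/n\le v\le n$. Put $\theta=\frac{r-2}{3r-2}$, with $\theta=1/3$ for $r=\infty$. Then the following holds.
\begin{enumerate}
\item Every algorithm $E_n$ of cost $n$ satisfies $\sup_{\mathcal F_r(v)}\mse(E_n,f)\ge\frac1{48}(v/n)^\theta$.
\item The path average satisfies $\sup_{\mathcal F_r(v)}\mse(S_n,f)\le8\,(v/n)^\theta$.
\item The worst-case error $\sup_{\mathcal F_r(v)}\mse(A_n,f)$ equals $1$ if $r=\infty$ and is infinite if $r<\infty$.
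\end{enumerate}
\end{theorem}
\begin{proof}
We read $1/\infty$ as $0$. If a set has measure $a$ or $1-a$, then its centered indicator has $L^r(\mu)$-norm at most $a^{1/r}$. For finite $r\ge2$ this follows from $a(1-a)^r+(1-a)a^r\le a$.

\textbf{To 1.:} Define $b$ by $b^{3-2/r}=v/n$. The range of $v$ implies $1/n\le b\le1$, and hence $b^{2-2/r}\le nb^{3-2/r}=v$. In Example~\ref{ex:hidden} take $N=2n$, $s=1/2$, $a=b/6$ and
\[
 f=\zeta\,a^{-1/r}\,\mathbf 1_{\{j\}},\qquad\zeta\in\{-1,1\}.
\]
Then $\norm{f_c}_r\le1$, and \eqref{eq:hidden} gives
\[
 \sigma_A^2(f)\le5a^{2-2/r}+4na^{3-2/r}\le\frac56\,v+\frac4{36}\,v\le v .
\]
So these problems belong to $\mathcal F_r(v)$ for all $j$ and $\zeta$, and they share $G$, $\mu_0$ and $P$.

Choose $j$ and $\zeta$ independently and uniformly, and condition on the internal randomness of the algorithm. With probability $a$ we have $X_1\ne j$. Given this event and $X_1$, the state $j$ is uniform on the other $2n$ states. As long as the algorithm observes only the value $(\rho,f)=(1,0)$, it follows a fixed list of at most $n$ further states. It therefore misses $j$ with conditional probability at least $1/2$. Neither this event nor the output on it depends on $\zeta$, while $\E_\mu(f)=\zeta a^{-1/r}(1-a)$. Thus the mean squared error, averaged over $j$ and $\zeta$, is at least
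\[
 \frac a2\,a^{-2/r}(1-a)^2\ge\frac{a^{1-2/r}}8\ge\frac{b^{1-2/r}}{48}=\frac1{48}\Big(\frac vn\Big)^\theta .
\]

\textbf{To 2.:} First let $f$ be bounded and non-constant. By Lemma~\ref{lem:R},
\[
 \mse(S_n,f)\le\Var_\mu(f)\le\norm{f_c}_\infty\norm{f_c}_1 .
\]
Multiplying the square of this inequality by \eqref{eq:Sn} eliminates $\norm{f_c}_1$ and gives
\begin{equation}\label{eq:cube}
 \mse(S_n,f)\le2\,\norm{f_c}_\infty^{4/3}\Big(\frac{\sigma_A^2(f)}n\Big)^{1/3}.
\end{equation}
This is trivial for constant $f$, and it settles the case $r=\infty$.

For $r<\infty$ we truncate at $T:=(v/n)^{-1/(3r-2)}$ in a way that preserves the mean. Write $z^+=\max\{z,0\}$. After replacing $f$ by $-f$ if necessary, $\E_\mu((f_+-T)^+)\ge\E_\mu((f_--T)^+)$. Since $\E_\mu(f_-)=\E_\mu(f_+)$, continuity provides $T'\in[0,T]$ with
\[
 \E_\mu((f_--T')^+)=\E_\mu((f_+-T)^+)\le T^{1-r}.
\]
Put $f_1:=\min\{f_+,T\}-\min\{f_-,T'\}$ and $f_2:=f_c-f_1$. Both functions are centered. Since $|f_1|\le\min\{|f_c|,T\}$, we have $\sigma_A^2(f_1)\le v$, and \eqref{eq:cube} yields
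\[
 \mse(S_n,f_1)\le2T^{4/3}(v/n)^{1/3}=2(v/n)^\theta .
\]
Everywhere $|f_2|\le|f_c|$, and on $\{|f_c|\le T\}$ we have $|f_2|=(f_--T')^+\le T$. Hence
\[
 \mse(S_n,f_2)\le\norm{f_2}_2^2\le\int_{\{|f_c|>T\}}f_c^2\,\d\mu+T\cdot T^{1-r}\le2T^{2-r}=2(v/n)^\theta .
\]
By linearity of $S_n$ we conclude $\mse(S_n,f)\le2\mse(S_n,f_1)+2\mse(S_n,f_2)\le8(v/n)^\theta$.

\textbf{To 3.:} Let $G=\{0,1\}$, $\mu(\{1\})=a$ and $f=a^{-1/r}\mathbf 1_{\{1\}}$, so that $\norm{f_c}_r\le1$. From both states propose $1$ with probability $1-t$, where $t\in(0,1)$. Then
\[
 \sigma_A^2(f)=\frac{a^{2-2/r}(1-a)^2}{t(1-t)},
 \qquad
 \mse(A_n,f)\ge(1-t)^n\,a^{-2/r}(1-a)^2 .
\]
For fixed $t$ and small $a$ the problem lies in $\mathcal F_r(v)$. Letting $a\to0$ and then $t\to0$ proves the lower bounds. For $r=\infty$ the error of $A_n$ is at most $\norm{f_c}_\infty\le1$.
\end{proof}

\begin{remark}
For $r=2$ we have $\theta=0$. Thus no algorithm converges uniformly on the problems with $\Var_\mu(f)\le1$ and $\sigma_A^2(f)\le1$, although $A_n$ obeys a CLT with variance at most one on each of them. Note that $\mathcal F_r(v)$ is defined by central moments. For $r=\infty$ the integrands used in the lower bounds also satisfy $\norm f_\infty\le1$.
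\end{remark}

\section{Examples with random walk proposals}\label{sec:examples}

The extremal proposals in Theorem~\ref{thm:gain} are built from $\mu$ and $f$. We now show that for indicators the value $2/a^2$ is also approached by random walks, for suitable targets.

\subsection{Optimally tuned symmetric proposals}\label{sec:symmetric}

In the experiments of \cite{RS20} each estimator is tuned separately. The upper bound of Theorem~\ref{thm:gain} covers such comparisons, since for bounded non-constant $f$ and any family $\mathcal P$ of admissible proposals it implies
\[
 \inf_{P\in\mathcal P}\sigma_S^2(f)\le2\Gamma(f)^2\inf_{P\in\mathcal P}\sigma_A^2(f).
\]
This form is sharp too. Take the target of Example~\ref{ex:hidden} and $f=\mathbf 1_{\{j\}}$, and let $\mathcal P$ consist of all symmetric admissible proposals. For each of them $\Dir(f)\le\frac aN\sum_{x\ne j}p(x,j)\le\frac aN$. As $\langle f_c,f\rangle=a(1-a)$, Lemma~\ref{lem:R} gives
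\begin{equation}\label{eq:symm}
 \sigma_S^2(f)\ge2a(1-a)^2N-\tfrac14 .
\end{equation}
For the proposal of Example~\ref{ex:hidden}, formula \eqref{eq:W} shows that, as $N\to\infty$,
\[
 \sigma_A^2(f)=\frac{a^3(1-a)^2N}{1-s}+O(1),
 \qquad
 \chi=\frac{a(1-a)^2N}{1-s}+O(1).
\]
Since $s\in(0,1)$ is arbitrary, the ratio of the two infima tends to $2/a^2=2\Gamma(f)^2$.

The same example completes the proof of Corollary~\ref{cor:eight}. The function $2f-1$ has norm one in $L^\infty(\mu)$, and \eqref{eq:symm} gives
\[
 \liminf_{N\to\infty}\frac{\sigma_S^2(2f-1)}{\chi}\ge8(1-s).
\]
Letting $s\to0$ shows that the first constant is sharp.

For the second constant, replace $\mu$ by its product with the uniform distribution on $[0,1]$, and propose the new coordinate uniformly and independently. The target is now non-atomic, while the weights and the chain in the first coordinate are unchanged. Let $\norm g_\infty\le1$. Conditionally on $\{j\}\times[0,1]$, the function $g$ has variance at most one, and its mean differs from the overall mean by at most $2a$. Hence $\sigma_A^2(g)\le(1+4a^2)\chi+O(1)$, uniformly in $g$. The ratio of the two suprema thus has limit inferior at least $8(1-s)/(1+4a^2)$, and we let $a,s\to0$.

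\subsection{The Gaussian random walk}

Let $G=\mathbb R$ with the Lebesgue measure and $P(x,\cdot)=\mathcal N(x,1)$, and let $\varphi$ be the standard normal density. For $\ell,\delta>0$ with $\ell+\delta<L$, let $\mu$ spread mass $a\le1/2$ uniformly over $I=[0,\ell]$ and mass $1-a$ uniformly over $J=[L-\delta,L]$. Take $f=\mathbf 1_J$. The proposal density is at least $\varphi(\delta)$ on $J\times J$ and at least $\varphi(L)$ on $(I\cup J)^2$. Therefore
\begin{equation}\label{eq:gauss}
 \sigma_A^2(f)\le a^2(1-a)^2\Big(\frac a{\delta\varphi(L)}+\frac1{\delta\varphi(\delta)}+\frac1{\ell\varphi(L)}\Big).
\end{equation}
Moreover, $P(x,J)\le\gamma:=\delta\,\varphi(L-\ell-\delta)$ for all $x\in I$.

\emph{Variance reduction:}
We have $\Dir(f)\le a\gamma$, so Lemma~\ref{lem:R} gives $\sigma_S^2(f)\ge2a(1-a)^2/\gamma-1/4$. Together with \eqref{eq:gauss},
\[
 \liminf_{\delta\to0}\frac{\sigma_S^2(f)}{\sigma_A^2(f)}
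 \ge\frac{2}{a\,\varphi(L-\ell)}\Big(\frac a{\varphi(L)}+\frac1{\varphi(0)}\Big)^{-1}.
\]
Letting $\ell\to0$ and then $L\to\infty$, the right-hand side tends to the maximal value $2/a^2$.

\emph{The cube-root lower bound:}
Fix $v>0$. For large $n$ choose the parameters by
\[
 \varphi(L)=n^{-1/2},\qquad\ell=\frac1L,\qquad\delta=\frac{n^{-1/2}}{2\mathrm e^2},\qquad a=\Big(\frac v{16n}\Big)^{1/3}.
\]
Then $\delta\le\ell$ and $\varphi(L-2/L)\le\mathrm e^2\varphi(L)$, so that $\gamma\le1/(2n)$. By \eqref{eq:gauss},
\[
 \sigma_A^2(\pm f)\le\frac{\mathrm e^2}8\,v+O\big(n^{-1/6}\sqrt{\log n}\big),
\]
which is at most $v$ for large $n$. A chain started in $I$ stays in $I$ until a proposal falls into $J$. So with probability at least $a/2$, none of the points $X_k,Y_k$ with $k\le n$ lies in $J$, and then $f$ and $-f$ produce the same data. Their means are $\pm(1-a)$. Hence every estimator computed from these points and the values of $\rho$ and the integrand at them has mean squared error at least
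\[
 \frac a2(1-a)^2\ge\frac18\Big(\frac v{16n}\Big)^{1/3}
\]
for $f$ or for $-f$.

\section{Conclusion}\label{sec:concl}

Although $\sigma_A^2(f)$ contains no correlation term, for bounded non-constant $f$ it controls the autocorrelations of the MH chain through
\[
 \sigma_S^2(f)\le2\Gamma(f)^2\sigma_A^2(f),
\]
and the constant is optimal for every target and every such integrand. A factor of the same order is both necessary and sufficient to make the conjectured bound \eqref{eq:conj} true. Without control of this factor, a fixed bound on $\sigma_A^2(f)$ and $\norm{f_c}_\infty$ guarantees only a mean squared error of order $n^{-1/3}$, and the path average already achieves it.

These are worst-case statements. They are compatible with the gains observed in \cite{RS20} and do not say which estimator is preferable for a given proposal. We have determined $M_n(f)$ and the minimax error only up to absolute constants, and their exact values remain open.

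\end{document}
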